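# Sampling Functions Through the Precision Operator: How Much Faster Can Crank–Nicolson Be Made?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian priors on functions are often specified by a precision operator $\mathcal L$. The operation available to the user is then the solution of a shifted system $(I+\zeta\mathcal L)y=b$. The Crank–Nicolson (CN) proposal studied by Cotter, Roberts, Stuart and White is designed for this setting, and we determine how far it can be improved. We assume that the eigenvalues of $\mathcal L$ follow a power law, that the prior is truncated to $d$ modes with condition number $\kappa$, and that the potential is nonnegative with polynomial growth.

For a fixed number $k$ of solves per step, we identify the best linear proposals that preserve the prior. For bounded potentials their spectral gap has order $\kappa^{-1/(2k)}$. We then consider arbitrary adaptive algorithms that reach $\mathcal L$ only through solves, in the worst case over its eigenbasis. A run with $k$ solves, started in equilibrium, is worth at most $O(1+k/\log\kappa)$ independent samples for some squared Karhunen–Loève coefficient, provided that $k$ and the number of outputs are at most a small power of $d$. For bounded potentials, CN with a log-uniform random step attains this order. From a cold start, a sample that is accurate in total variation costs $(1+o(1))\log\kappa\,\log d/(8\pi^2)$ solves, with matching upper and lower bounds.

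The lower bounds have a common source. Any covariance produced from white noise by solves is a rational function of the eigenvalue, and its ratio to the prior variance is nonpositive on the negative axis.

*Key words and phrases:* MCMC, Gaussian random field, precision operator, effective sample size, query complexity, rational approximation.

## 1. Introduction

Many Bayesian problems for functions lead to a measure of the form

$$\frac{d\mu}{d\mu_0}(u)=\frac1Z\exp(-\Phi(u)),\qquad \mu_0=\mathcal N(0,\mathcal L^{-1}).\tag{1.1}$$

The paper [6], building on [3], advocates Metropolis methods whose proposals preserve $\mu_0$ exactly. These methods are defined on function space, and the aim is a speed of convergence that survives mesh refinement.

Two forms of access to the prior are distinguished in [6]. If one can draw from $\mu_0$, the recommended proposal is preconditioned Crank–Nicolson (pCN). Under conditions on $\Phi$ it has a mesh-independent spectral gap [8, 11]. If one can instead invert $I+\zeta\mathcal L$, the recommended proposal is CN:

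$$(I+\tfrac12\delta\mathcal L)v=(I-\tfrac12\delta\mathcal L)u+\sqrt{2\delta}\,\xi,\qquad \xi\sim\mathcal N(0,I).\tag{1.2}$$

We ask what can be achieved with the second form of access. When the solver is used as a black box, no method has a mesh-independent gap at a bounded cost per step. The unavoidable loss is logarithmic, and is much smaller than the loss suffered by (1.2).

### 1.1 Illustration of the Obstruction

On an eigenvector of $\mathcal L$ with eigenvalue $x$, the proposal (1.2) reads $v=r(x)u+\sigma(x)\xi$, where

$$r(x)=\frac{1-\delta x/2}{1+\delta x/2},\qquad r(x)^2+x\,\sigma(x)^2=1.\tag{1.3}$$

The second identity says that the prior is preserved. Since $r(\infty)=-1$, a high mode changes sign at each accepted step while its amplitude barely moves.

One might try to repair this with better rational functions $r$ and $\sigma$. But the identity then holds for negative $x$ too, and there it forces $r^2\ge1$. A rational function has the same limit at both ends of the real axis, so $r(\infty)^2=1$ for every choice.

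The obstruction has a quantitative form. If a rational function $G$ has $n$ zeros and $|G|\ge1$ on the negative axis, then

$$\int_0^\infty\log^+\frac1{|G(x)|}\,\frac{dx}x\le\pi^2n.\tag{1.4}$$

Thus each solve supplies a bounded amount of decorrelation, which must be shared among $\log\kappa$ scales. We apply this to determinants built from all the outputs of a run, and so obtain bounds for nonlinear algorithms with memory.

### 1.2 Overview of the Paper

Under Assumptions 2.1 we prove three results.

- Every prior-preserving linear proposal with $k$ solves is dominated, in all modes at once, by a member of an explicit family, once $\mathcal L$ has $2k+2$ distinct eigenvalues. The case $k=1$ is CN. For fixed $k$ and bounded $\Phi$, the best gap has order $\kappa^{-1/(2k)}$ (Theorem 5.1).
- For any black-box algorithm whose run length is at most a small power of $d$, some eigenbasis and some observable have effective sample size $O(1+k/\log\kappa)$, where $k$ is the total number of solves (Theorem 5.2). For bounded $\Phi$ this order is attained.
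- For fixed $M$, producing $M$ independent samples from a cold start has a sharp threshold in total variation, at $M\log\kappa\log d/(8\pi^2)$ black-box solves (Theorem 5.4).

Section 2 sets out the model and Section 3 describes the methods. Section 4 develops the tools for the lower bounds. Section 5 proves the theorems and compares them with earlier work, and Section 6 concludes.

Constants $C$, and those implied by $O(\cdot)$, never depend on $d$, the eigenbasis or the algorithm. For a reversible kernel $\mathsf P$ we write $\operatorname{gap}=\inf_f\langle f,(I-\mathsf P)f\rangle_\mu/\operatorname{Var}_\mu f$. By the spectral theorem, a stationary chain satisfies

$$\operatorname{Var}\Big(\frac1n\sum_{j=1}^nf(u^{(j)})\Big)\le\frac{2\operatorname{Var}_\mu f}{n\cdot\operatorname{gap}}.\tag{1.5}$$

## 2. Common Setting

### 2.1 Target Measures

We work on $\mathbb R^d$ with $\mathcal L=U\Lambda U^{\mathsf T}$, where $\Lambda=\operatorname{diag}(x_1,\dots,x_d)$ and $U$ is orthogonal with columns $\phi_i$. Mesh refinement means $d\to\infty$.

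**Assumptions 2.1.**

1. The sequence $0<x_1\le x_2\le\cdots$ is fixed, and $x_i=c_0i^s(1+O(i^{-\theta}))$ for some $c_0>0$, $s>1$ and $\theta\in(0,1]$.
2. For each $d$, the potential is a Borel function with $0\le\Phi(u)\le K(1+|u|^p)$, where $K$ and $p$ do not depend on $d$.

The first item covers the Brownian bridge and trace-class priors given by powers of the Laplacian on a torus. The second is the growth condition in Assumptions 6.1 of [6].

Put $T=\log d$ and $\kappa=x_d/x_1$, so that $\log\kappa=sT+O(1)$. The normalized Karhunen–Loève coefficients and their squares are

$$z_i(u)=\sqrt{x_i}\,\langle u,\phi_i\rangle,\qquad f_i=z_i^2.$$

Under $\mu_0$ the $z_i$ are independent standard normals. By Markov's inequality, the ball $|u|^2\le2\sum_{i\geq1}x_i^{-1}$ has prior probability at least $\frac12$. Hence there is $Z_*>0$, independent of $d$ and $U$, with

$$Z\ge Z_*,\qquad \mu\le\mu_0/Z_*.\tag{2.1}$$

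### 2.2 Access to the Reference Measure

In one **solve**, an algorithm chooses $b\in\mathbb R^d$ and real $\alpha,\zeta$ with $\alpha I+\zeta\mathcal L$ invertible. It receives

$$(\alpha I+\zeta\mathcal L)^{-1}b\quad\text{and}\quad\mathcal L(\alpha I+\zeta\mathcal L)^{-1}b.$$

This includes multiplication by $\mathcal L$ or by $\mathcal L^{-1}$. Given $b$, the reply is equivalent to the single vector $h(\mathcal L)b$, where

$$h(x)=(\alpha+\zeta x)^{-1}\ \text{ if }\zeta\ne0,\qquad h(x)=x\ \text{ if }\zeta=0.\tag{2.2}$$

An **algorithm** is any measurable, randomized, adaptive procedure that knows $d$, the eigenvalues and the whole function $\Phi$. It learns about $U$ only from its solves and from its starting point, if it is given one. All other computation is free. Our upper bounds use only solves with $I+\zeta\mathcal L$, $\zeta>0$, and point values of $\Phi$.

### 2.3 Linear Computations

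Suppose that each right-hand side and each output is a linear combination of some input vectors and the earlier replies. After $k$ solves, the outputs are obtained from the inputs by a matrix $P(\mathcal L)$, where

$$P(x)=D+A_2\,(I-H(x)A_0)^{-1}H(x)A_1.\tag{2.3}$$

Here $D,A_0,A_1,A_2$ are real constant matrices, $A_0$ is $k\times k$ and strictly lower triangular, and $H$ is diagonal with entries of the form (2.2). We say that such a $P$ has **order** $k$. The property survives deleting columns and multiplying on the left by a constant matrix.

**Lemma 2.2.** *Let $P$ have order $k$. There is a polynomial $q$ of degree at most $k$, nonzero at $x_1,\dots,x_d$, such that $q$ times any minor of $P$ is a polynomial of degree at most $k$. If $P(x)$ always has rank at most $n$, then for real $\lambda$ the function $q^2\det(I-\lambda xPP^{\mathsf T})$ is a polynomial of degree at most $2k+n$.*

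*Proof.* Write $H=H_2^{-1}H_1$, where $H_1,H_2$ are diagonal with entries of degree at most one. By triangularity, $q:=\det H_2=\det(H_2-H_1A_0)$. For row and column sets $I,J$ of equal size, Schur's formula gives

$$q\det P_{IJ}=\det\begin{pmatrix}H_2-H_1A_0&-H_1(A_1)_{\cdot J}\\ (A_2)_{I\cdot}&D_{IJ}\end{pmatrix}.$$

The first $k$ rows are affine in $x$ and the others are constant, which proves the first claim. The second follows from the Cauchy–Binet expansion

$$\det(I-\lambda xPP^{\mathsf T})=\sum_{j\le n}(-\lambda x)^j\sum_{|I|=|J|=j}(\det P_{IJ})^2.\qquad\square$$

## 3. MCMC Methods Based on Solves

### 3.1 Set-Up

A **linear proposal with $k$ solves** has the form

$$v=r(\mathcal L)u+\sum_j\sigma_j(\mathcal L)\xi_j,$$

where the $\xi_j$ are independent white noises and the row $(r,\sigma_1,\sigma_2,\dots)$ is deterministic and has order $k$. It preserves $\mu_0$ exactly when

$$r(x)^2+x\sum_j\sigma_j(x)^2=1\tag{3.1}$$

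at each eigenvalue. Clearing denominators gives a polynomial equation of degree at most $2k+1$. So (3.1) holds identically if there are at least $2k+2$ distinct eigenvalues.

The kernel $Q$ of a prior-preserving proposal is $\mu_0$-reversible. It is diagonal in the products of Hermite polynomials of the $z_i$, with eigenvalues $\prod_ir(x_i)^{n_i}$. Its norm on mean-zero functions in $L^2(\mu_0)$ is therefore $\max_i|r(x_i)|$.

As in [6], a move is accepted with probability $\min\{1,e^{\Phi(u)-\Phi(v)}\}$. The resulting chain has Dirichlet form

$$\frac1{2Z}\iint(f(u)-f(v))^2\min\{e^{-\Phi(u)},e^{-\Phi(v)}\}\,\mu_0(du)\,Q(u,dv).\tag{3.2}$$

Since $\operatorname{Var}_\mu\le Z^{-1}\operatorname{Var}_{\mu_0}$, we obtain the standard comparison (see [11]), valid for any $\mu_0$-reversible $Q$:

$$\operatorname{gap}\ge e^{-\sup\Phi}\operatorname{gap}(Q).\tag{3.3}$$

### 3.2 Multi-Shift Crank–Nicolson Proposals

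Choose real **nodes** $t_1,\dots,t_k$, with repetitions allowed. Put $S(y)=\prod_j(e^{t_j/2}+y)$ and $B(y)=S(-y)/S(y)$. With $y=\sqrt x$, define

$$r(x)=\frac{2B}{1+B^2}=\frac{2S(y)S(-y)}{S(y)^2+S(-y)^2},\qquad \sigma(x)=\frac{1-B^2}{y\,(1+B^2)}.\tag{3.4}$$

Both functions are even in $y$, hence rational in $x$, and $r^2+x\sigma^2=1$.

Their common denominator $S(y)^2+S(-y)^2$ has degree $k$ in $x$. As $y$ runs up the positive imaginary axis, $|B|=1$ and $\arg B$ decreases from $0$ to $-k\pi$. So $B^2=-1$ at $k$ distinct points there, and the denominator has $k$ simple negative zeros $-1/\zeta_j$. Also $r(\infty)=(-1)^k$ and $\sigma(\infty)=0$. Partial fractions now give real numbers $a_j,b_j$ for which the proposal is

$$v=(-1)^ku+\sum_{j=1}^k(I+\zeta_j\mathcal L)^{-1}(a_ju+b_j\xi).\tag{3.5}$$

We call this a **$k$-shift CN proposal**. It preserves the prior exactly, and its solves can be run in parallel. For $k=1$ it is (1.2) with $\delta=2e^{-t_1}$.

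For $x>0$ we have

$$|B(\sqrt x)|=\exp\Big(-\sum_j\Gamma(\log x-t_j)\Big),\qquad\Gamma(t)=\log\coth\frac{|t|}4.\tag{3.6}$$

The expansion $\Gamma(t)=2\sum_{n\text{ odd}}e^{-n|t|/2}/n$ shows that $\int_{\mathbb R}\Gamma=\pi^2$. Evenly spaced nodes use almost all of this mass.

**Lemma 3.1.** *For each $\eta>0$ there are $a,C>0$ with the following property. For any interval of length $l$, there is a set of at most $(1+\eta)al/\pi^2+C$ nodes with $\sum_j\Gamma(t-t_j)\ge a$ throughout the interval.*

*Proof.* Choose $0<h<R$ with $2\int_h^R\Gamma\ge\pi^2/(1+\eta)$, and put $a=(2/h)\int_h^R\Gamma$. Take the points of $h\mathbb Z$ within distance $R$ of the interval. There are at most $(l+2R)/h+1$ of them, and $1/h\le(1+\eta)a/\pi^2$. Since $\Gamma$ decreases in $|t|$, the nodes on each side of $t$ contribute at least $h^{-1}\int_h^R\Gamma$. $\square$

We call such a set a **layer** on the interval.

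### 3.3 Log-Uniform Step Size

Section 4.5 of [6] observes that $\delta$ may be drawn afresh at each step without changing the acceptance rule. The **log-uniform CN** method uses (1.2) with $\log(2/\delta)$ uniform on $[\log x_1,\log x_d]$. It makes one solve per step.

## 4. Tools for Arbitrary Algorithms

We give mode $i$ the weight $w_i=s\log(1+1/i)$, a discrete version of $dx/x$. Write $w(I)=\sum_{i\in I}w_i$, and note that $\sum_{i\ge N}w_i^2\le C/N$.

### 4.1 A Bound on Total Attenuation

The following is (1.4) for a discrete spectrum. The integral inequality behind it goes back to Newman [13].

**Lemma 4.1.** *Let $G$ be rational with at most $n$ zeros, counted with multiplicity. Suppose that $|G|\ge1$ on $(-\infty,0]$, poles being allowed. Then for $\lambda>0$ and $N\ge1$,*

$$\sum_{i\ge N}w_i\min\Big\{\lambda,\log^+\frac1{|G(x_i)|}\Big\}\le n\,(\pi^2+C\lambda N^{-\theta}).$$

*Proof.* The zeros have the form $y_j^2$ with $\operatorname{Re}y_j>0$. Put

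$$\tilde B(y)=\prod_j\frac{y-y_j}{y+\bar y_j}.$$

The function $\tilde B(y)/G(y^2)$ has no pole in the closed right half-plane or at infinity. Its modulus is at most one on the imaginary axis. By the maximum principle, $|G(x)|\ge|\tilde B(\sqrt x)|$ for $x>0$.

For $y>0$ and fixed $|y_j|$, the modulus of the $j$th factor decreases as $\operatorname{Re}y_j$ increases. Hence, with $B$ built on the nodes $t_j=\log|y_j|^2$,

$$|\tilde B(y)|\ge|B(y)|\qquad(y>0).\tag{4.1}$$

By (3.6), it remains to bound $\sum_{i\ge N}w_i\Gamma_\lambda(\log x_i-t_j)$ for each $j$, where $\Gamma_\lambda=\min\{\lambda,\Gamma\}$.

The intervals $[\log(c_0i^s),\log(c_0(i+1)^s))$ are disjoint and have lengths $w_i$. For $i\ge N$, every point of the $i$th interval lies within $\Delta=CN^{-\theta}$ of $\log x_i$. So the sum is at most

$$\int_{\mathbb R}\Gamma_\lambda\big((|t|-\Delta)_+\big)\,dt\le\pi^2+2\lambda\Delta.\qquad\square$$

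### 4.2 Reduction to Linear Computations

When the eigenbasis is random, every algorithm is a linear computation with random coefficients. The conditioning argument is of the kind used in [5] for matrix–vector products.

**Lemma 4.2.** *Let $U$ be Haar distributed. Let an algorithm receive either no input or one draw $u\sim\mu_0$, make at most $k$ solves, and output $v_1,\dots,v_M$. On an extended probability space there are independent standard Gaussian vectors $\gamma_1,\dots,\gamma_d\in\mathbb R^{k+M+1}$ and a random matrix function $[P_0,P]$ of order $k$ such that*

$$(z_i(v_a))_{a\le M}=\Theta(x_i)\gamma_i,\qquad\Theta(x)=[P_0(x),\sqrt x\,P(x)].\tag{4.2}$$

*Here $P_0$ is a single column, and it is zero if there is no input.*

*Proof.* Pad the run to exactly $k$ solves. We maintain a $\sigma$-field $\mathcal F$ and a subspace $V$ with two properties. Both $V$ and $U^{\mathsf T}|_V$ are $\mathcal F$-measurable. Given $\mathcal F$, the map $U^{\mathsf T}$ is uniform among orthogonal maps with that restriction.

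Initially $V=\{0\}$, and $\mathcal F$ is generated by the algorithm's random seed and $g_0=\Lambda^{1/2}U^{\mathsf T}u$. The vector $g_0$ is standard Gaussian and independent of $U$. If there is no input, $g_0$ is an unused Gaussian vector.

We use two operations. A *forward* operation reveals $U^{\mathsf T}b$ for an $\mathcal F$-measurable $b$, and adds $b$ to $V$. A *backward* operation reveals $Uy$ for an $\mathcal F$-measurable $y$, and adds $Uy$ to $V$. Both preserve the two properties, because Haar measure conditioned on the image of one vector is uniform on a coset of its stabilizer.

Each forward operation produces a standard Gaussian vector $g$, independent of the preceding $\mathcal F$, with

$$U^{\mathsf T}b\in U^{\mathsf T}V+\mathbb Rg.\tag{4.3}$$

If $b\in V$, any fresh Gaussian will do. Otherwise, the component of $U^{\mathsf T}b$ in $(U^{\mathsf T}V)^\perp$ has a conditionally uniform direction. Multiply this direction by an independent $\chi$ variable with $d-\dim V$ degrees of freedom, and add an independent standard Gaussian vector in $U^{\mathsf T}V$. This gives $g$. We add the auxiliary variables to $\mathcal F$, which leaves the conditional law of $U$ unchanged.

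Now follow the run. The input $u=U\Lambda^{-1/2}g_0$ is a backward operation. The $j$th solve is a forward operation on its right-hand side $b_j$, followed by a backward operation on $y_j=h_j(\Lambda)U^{\mathsf T}b_j$. Each output is a forward operation. We obtain independent standard Gaussians $g_0,\dots,g_{k+M}$.

By (4.3) and induction, $U^{\mathsf T}b_j$ is a linear combination of $\Lambda^{-1/2}g_0$, $g_1,\dots,g_j$ and $y_1,\dots,y_{j-1}$. Likewise each $U^{\mathsf T}v_a$ is a linear combination of $\Lambda^{-1/2}g_0$, the other $g_j$ and the $y_j$. This is a computation of the form (2.3). Let $\gamma_i$ consist of the $i$th coordinates of $g_0,\dots,g_{k+M}$. $\square$

### 4.3 A Uniform Law of Large Numbers

The function $\Theta$ in (4.2) depends on the $\gamma_i$. We therefore need an estimate that holds for all choices of $\Theta$ at once.

**Lemma 4.3.** *Let $\ell\ge1$ and $1\le N\le d$. Let the $\gamma_i$ be independent standard Gaussian vectors of dimension at most $4\ell$. With probability at least $1-C\ell^{-2}$,*

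$$\Big|\sum_{i\in I}w_i\big(\Psi(x_i,\gamma_i)-\bar\Psi(x_i)\big)\Big|\le C\ell^8N^{-1/2}$$

*holds simultaneously for all integer intervals $I\subset[N,d]$ and all $\Psi$ of the following kind. The function $\Psi(x,\gamma)$ is a polynomial of degree at most four in $\gamma$. Its coefficients are real rational functions of $\sqrt x$ of degree at most $100\ell$, with modulus at most $100$ at $x_i$ for $i\in I$. The function $\bar\Psi(x)$ is the Gaussian mean of $\Psi(x,\cdot)$.*

*Proof.* There are $O(\ell^4)$ monomials $Y$ of degree at most four. By Kolmogorov's maximal inequality, each satisfies

$$\max_{N\le n\le d}\Big|\sum_{i=N}^nw_i\big(Y(\gamma_i)-\mathbb EY\big)\Big|\le\ell^3N^{-1/2}$$

except with probability $O(\ell^{-6})$. Work on the event that all these bounds hold.

A rational function of degree $O(\ell)$ has $O(\ell)$ poles and intervals of monotonicity. So each coefficient of $\Psi$, read along the nondecreasing sequence $(x_i)_{i\in I}$, has total variation $O(\ell)$. Summation by parts bounds the contribution of each monomial by $O(\ell^4N^{-1/2})$. $\square$

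## 5. Theoretical Analysis

Assumptions 2.1 are in force throughout this section.

### 5.1 Why the Multi-Shift Choice?

**Theorem 5.1.** *Fix $k\ge1$. The following statements hold for every $U$.*

1. *Suppose that $\mathcal L$ has at least $2k+2$ distinct eigenvalues. For each prior-preserving linear proposal with $k$ solves, there is a $k$-shift CN proposal whose multiplier $r_*$ satisfies $|r_*(x)|\le|r(x)|$ for all $x>0$.*
2. *For large $d$, every prior-preserving linear proposal with $k$ solves gives a chain with $\operatorname{gap}\le C_k\kappa^{-1/(2k)}$. Evenly spaced nodes in (3.4) give $\operatorname{gap}\ge e^{-\sup\Phi}\kappa^{-1/(2k)}$.*
3. *For large $d$, log-uniform CN has $\operatorname{gap}\ge e^{-\sup\Phi}/\log\kappa$.*

For a Brownian bridge prior and uniformly bounded $\Phi$, the best fixed step in CN thus gives a gap of order $d^{-1}$. Two solves per step give order $d^{-1/2}$, and a random step gives order at least $1/\log d$.

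*Proof.* (1) By (3.1), $r$ maps $[-\infty,0]$ into the complement, in the Riemann sphere, of

$$\Omega=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big).$$

If $r$ is constant, then $|r|\ge1$ and there is nothing to prove. Otherwise $r$ has at most $k$ zeros. Build $\tilde B$ and $B$ from them as in the proof of Lemma 4.1.

The map $b\mapsto2b/(1+b^2)$ takes the unit disc conformally onto $\Omega$. Let $J$ be its inverse, so that $|J|\to1$ at $\partial\Omega$. Put

$$V=\{y:\operatorname{Re}y>0,\ r(y^2)\in\Omega\}.$$

The map $y\mapsto r(y^2)$ sends the imaginary axis and infinity outside $\Omega$, so it sends $\partial V$ into $\partial\Omega$. Hence $\tilde B(y)/J(r(y^2))$ is analytic in $V$, and its modulus has upper limit at most one at every boundary point. The maximum principle and (4.1) give

$$|J(r(x))|\ge|B(\sqrt x)|\qquad\text{whenever }x>0\text{ and }|r(x)|<1.$$

The function $2b/(1+b^2)$ is odd and increasing on $[-1,1]$. So $|r|\ge2|B|/(1+B^2)$ at these $x$, and the inequality is trivial where $|r|\geq1$. If there are fewer than $k$ nodes, adding more only decreases $|B|$.

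(2) Consider a $k$-shift proposal, and let $\Delta$ be the distance from $\log x$ to the nearest node. By (3.6), $1-|B|\le2ke^{-\Delta/2}$. Therefore

$$1-r_*(x)^2\le4(1-|B|)^2\le16k^2e^{-\Delta}.$$

Some point of $[\log x_1,\log x_d]$ is at distance at least $(\log\kappa)/(2k)$ from all the nodes, and the ratios $x_{i+1}/x_i$ are bounded. Together with part (1), this shows that every prior-preserving linear proposal with $k$ solves has a mode $i$ with $1-r(x_i)^2\le C_k\kappa^{-1/(2k)}$.

At $f_i$, the form (3.2) is at most $2(1-r(x_i)^2)/Z_*$. By (2.1), the law of $f_i$ under $\mu$ is bounded by a fixed multiple of the $\chi^2_1$ law, so $\operatorname{Var}_\mu f_i$ is bounded below. This proves the upper bound.

For the lower bound, cut $[\log x_1,\log x_d]$ into $k$ equal parts and put the nodes at their midpoints. Every mode then has $\Delta\le(\log\kappa)/(2k)$. From $|B|\le\tanh(\Delta/4)$ we get

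$$1-|r|\ge1-\tanh(\Delta/2)\ge e^{-\Delta}.$$

Now apply (3.3).

(3) The proposal is diagonal in the Hermite basis, with nontrivial eigenvalues at most $\max_i\mathbb E|r(x_i)|$. For every $i$,

$$\mathbb E\big(1-|r(x_i)|\big)\ge\frac1{\log\kappa}\int_0^{(\log\kappa)/2}\frac{2\,dt}{1+e^t}.$$

The integral tends to $2\log2>1$. Apply (3.3) again. $\square$

### 5.2 The Effective Sample Size

The next theorem needs no Markov property, reversibility or unbiasedness. It also covers averages with nonnegative random weights, since these can be absorbed by rescaling the outputs.

**Theorem 5.2.** *There is an absolute constant $c>0$ such that the following holds for all large $d$. Let an algorithm receive one draw $u\sim\mu$, make at most $k$ solves in expectation for each $U$, and output $v_1,\dots,v_M$. Suppose that $k,M\le d^{\theta/40}$. Then there are an eigenbasis $U$ and a mode $i\ge\sqrt d$ with*

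$$\mathbb E\Big(\frac1M\sum_{a=1}^Mf_i(v_a)-\mu(f_i)\Big)^2\ge\frac{c\,\operatorname{Var}_\mu f_i}{1+k/\log\kappa}.\tag{5.1}$$

For uniformly bounded $\Phi$, this is sharp up to a constant factor. By (1.5) and Theorem 5.1(3), $k$ steps of log-uniform CN give mean square error at most $2e^{\sup\Phi}k^{-1}\log\kappa\,\operatorname{Var}_\mu f$ for every $f$. The input alone gives $\operatorname{Var}_\mu f$. Some limit on $k$ is necessary, because $d$ solves reveal $\mathcal L$.

*Proof.* Put

$$\ell=d^{\theta/40},\qquad N=\lceil\sqrt d\,\rceil,\qquad n=\lfloor2k\rfloor,\qquad\varepsilon=(1+k/\log\kappa)^{-1}.$$

All sums run over $N\le i\le d$. Their total weight is $W=(\frac12+o(1))\log\kappa$.

Truncate the algorithm so that it outputs zeros if it would exceed $n$ solves. For now, let $U$ be Haar distributed and let $u\sim\mu_0$. Apply Lemma 4.2 to the outputs $v_a/\sqrt M$. The estimator in mode $i$ is then $\hat m_i=|\Theta(x_i)\gamma_i|^2$. Define

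$$F=\Theta\Theta^{\mathsf T}=P_0P_0^{\mathsf T}+xPP^{\mathsf T},\qquad\nu=\operatorname{tr}F,\qquad\psi=\frac{(\nu-1)^2+2\operatorname{tr}F^2}{(1+\nu)^2},$$

and write $\psi_i=\psi(x_i)$. The numerator of $\psi$ is the mean square error that a fixed $\Theta$ would produce under the prior.

*Step 1: a deterministic bound.* We claim that every $[P_0,P]$ of order $n$ satisfies

$$\sum w_i\psi_i\ge\frac W{4000}\min\Big\{1,\frac W{n+1}\Big\}\ge c_1\varepsilon W,\tag{5.2}$$

with $c_1$ absolute. This is immediate if the modes with $\psi_i\ge10^{-3}$ have weight at least $W/4$, so suppose that they do not. Each remaining mode satisfies

$$0.9<\nu<1.1,\qquad|P_0|^2\le(\operatorname{tr}F^2)^{1/2}<0.05.$$

We first remove the noise that never passes through a solve. Write $P$ in the form (2.3), and let $\Pi$ be the orthogonal projection onto the range of $A_2$. Its rank is at most $n$, and $(I-\Pi)P$ is constant. Thus, for some constant $\tau\ge0$,

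$$\nu=|P_0|^2+\tau x+\operatorname{tr}\tilde F,\qquad\tilde F=x\,\Pi PP^{\mathsf T}\Pi.$$

The modes with $\tau x_i\in[\frac14,1.1]$ have weight at most $2$ for large $d$. Also $\operatorname{tr}F^2\ge\operatorname{tr}\tilde F^2$ for $x>0$, since $\Pi F\Pi\succeq\tilde F\succeq0$. So there is a set $I_0$ of weight at least $W/2$ on which

$$\operatorname{tr}\tilde F(x_i)\ge\tfrac12,\qquad\psi_i\ge\tfrac25\operatorname{tr}\tilde F(x_i)^2.\tag{5.3}$$

Now put $\lambda=120(n+1)/W$ and

$$G(x)=\frac{\det(I-\lambda\tilde F(x))}{\det(I+\lambda\tilde F(x))}.$$

By Lemma 2.2, applied to $\Pi P$, the function $G$ has at most $3n$ zeros. For $x<0$ the matrix $\tilde F$ is negative semidefinite wherever it is finite. Hence $|G|\ge1$ on $(-\infty,0]$.

For $y\ge0$ we have $\log|(1+y)/(1-y)|\ge2y-2y^2$. Apply this to the eigenvalues of $\lambda\tilde F(x_i)$ and use (5.3). For $i\in I_0$ this gives

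$$\min\Big\{\lambda,\log^+\frac1{|G(x_i)|}\Big\}\ge\lambda-5\lambda^2\psi_i.$$

Since $\lambda N^{-\theta}\to0$ and $3\pi^2<30$, Lemma 4.1 yields

$$\tfrac12\lambda W-5\lambda^2\sum w_i\psi_i\le30n.$$

Therefore $\sum w_i\psi_i\ge W^2/(2400(n+1))$, which proves (5.2).

*Step 2: the realized error.* Apply Lemma 4.3 to

$$\Psi(x,\gamma)=\frac{(|\Theta(x)\gamma|^2-1)^2}{(1+\nu(x))^2}.$$

The entries of $\Theta^{\mathsf T}\Theta/(1+\nu)$ are bounded by one, so the coefficients of $\Psi$ are bounded by $24$. By Lemma 2.2 their degree in $\sqrt x$ is at most $8n+4$. The Gaussian mean of $\Psi$ is $\psi$.

The error term is $O(\ell^8N^{-1/2})=O(\ell^{-2})$, while $\varepsilon\ge1/(2\ell)$. So, with probability $1-o(1)$,

$$\sum w_i(\hat m_i-1)^2\ge\sum w_i\Psi(x_i,\gamma_i)\ge\tfrac12c_1\varepsilon W.\tag{5.4}$$

*Step 3: passage to the posterior.* Now let $u\sim\mu$. By (2.1), the outer inequality in (5.4) still holds with probability $1-o(1)$. By Markov's inequality, the truncation is inactive with probability at least $\frac12$.

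The functions $(f_i-1)/\sqrt2$ are orthonormal in $L^2(\mu_0)$. Bessel's inequality and (2.1) give $\sum(\mu(f_i)-1)^2\le2/Z_*$, and hence $\sum w_i(\mu(f_i)-1)^2\le C/N$. So, with probability at least $\frac13$, the original algorithm has

$$\sum w_i(\hat m_i-\mu(f_i))^2\ge\tfrac15c_1\varepsilon W.$$

Under $\mu_0$, the sum $\sum w_i(f_i-1)^2$ has mean $2W$ and variance $O(1/N)$. By Cauchy–Schwarz and (2.1), $\sum w_i\operatorname{Var}_\mu f_i\le3W$ for every $U$. Averaging over $U$ and $i$ gives (5.1) with $c=c_1/45$. $\square$

**Corollary 5.3.** *Let $d$ be large. Suppose that an algorithm implements, for every $U$, a $\mu$-reversible kernel on $\mathbb R^d$ with at most $k\ge1$ solves per step on average in stationarity. Then $\operatorname{gap}\le Ck/\log\kappa$ for some $U$, with $C$ absolute.*

*Proof.* Since the gap is at most $2$, we may assume that $k\le\log\kappa$. Run the chain for $M=\lceil\log\kappa\rceil$ steps. Comparing (1.5) with (5.1) gives $2/(M\cdot\operatorname{gap})\ge c/(3k)$. $\square$

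### 5.3 The Cost of Independent Samples

Define

$$k_*=\frac{\log\kappa\,\log d}{8\pi^2}=(1+o(1))\frac{sT^2}{8\pi^2}.$$

**Theorem 5.4.** *Fix $M\ge1$ and $\eta\in(0,1)$, and consider algorithms with no input and $M$ outputs. As $d\to\infty$:*

1. *Some algorithm makes at most $(1+\eta)Mk_*$ solves and has output law within $o(1)$ of $\mu^{\otimes M}$ in total variation, uniformly in $U$.*
2. *For any algorithm making at most $(1-\eta)Mk_*$ solves, the total variation distance from $\mu^{\otimes M}$, averaged over Haar distributed $U$, tends to one.*

The threshold is the same for every $\Phi$ allowed by Assumptions 2.1.

*Proof of (1).* It suffices to treat $M=1$. We draw once from a close approximation to the prior, and then correct for $\Phi$ using cheaper steps.

Take the layers of Lemma 3.1, with $\eta/2$ in place of $\eta$, and form two collections of nodes.

- The first consists of $\lceil\sqrt T/a\rceil$ layers on $[\log x_1,\log x_d]$. It has $O(T^{3/2})$ nodes.
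- The second has one layer on $[\log x_{\lceil e^{4aj}\rceil},\log x_d]$ for each integer $0\le j\le T/(4a)$. These intervals have total length $sT^2/(8a)+O(T)$, so there are at most $(1+\eta/2)k_*+O(T)$ nodes.

Mode $i$ is covered by at least $(\log i)/(4a)$ layers of the second collection. Using both collections in (3.4) therefore gives

$$|r(x_i)|\le2i^{-1/4}e^{-\sqrt T}.$$

Set $u^{(0)}=\sigma(\mathcal L)\xi$. Its coefficients $z_i$ are independent centred normals with variances $1-r(x_i)^2$. For large $d$, its relative entropy with respect to $\mu_0$ is at most

$$\sum_ir(x_i)^4\le16e^{-4\sqrt T}(1+T)\to0.$$

By Pinsker's inequality we may assume that $u^{(0)}\sim\mu_0$.

Let $Q$ be the proposal built on the first collection alone. Its norm on mean-zero functions is at most $\rho=2e^{-\sqrt T}$. Put $n=\lceil T^{1/4}\rceil$. For $j=0,\dots,n-1$, stop and output $u^{(j)}$ with probability $e^{-\Phi(u^{(j)})}$, and otherwise draw $u^{(j+1)}\sim Q(u^{(j)},\cdot)$. If no stop occurs, output $0$. This stage costs $O(T^{7/4})=o(k_*)$ solves.

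Let $E$ denote multiplication by $e^{-\Phi}$. The part of the output law coming from time $j$ has $\mu_0$-density $E[Q(I-E)]^j1$. Replacing $Q$ by the projection onto constants turns this into $e^{-\Phi}(1-Z)^j$. All the factors are contractions, so the replacement changes the density by at most $j\rho$ in $L^2(\mu_0)$. The distance from $\mu$ is thus at most $n^2\rho+(1-Z_*)^n\to0$. $\square$

*Proof of (2).* Put $\ell=e^{\sqrt T}$. Let $\mathcal D$ be the set of powers of two in $[\ell^{20},d]$, with least element $N_0$. Let $\mathcal E\subset\mathbb R^M$ consist of the coordinate vectors and the normalized sums of two distinct coordinate vectors. For $e\in\mathcal E$ write $v_e=\sum_ae_av_a$.

Let $\mathcal A_U$ be the set of $(v_1,\dots,v_M)$ such that

$$\Big|\sum_{i\in I}w_i\big(z_i(v_e)^2-1\big)\Big|\le\ell N^{-1/2}\tag{5.5}$$

for all $e\in\mathcal E$, all $N\in\mathcal D$ and all intervals $I\subset[N,d]$. Under $\mu_0^{\otimes M}$, each $v_e$ has law $\mu_0$. Kolmogorov's inequality and (2.1) give $\mu^{\otimes M}(\mathcal A_U)\ge1-O(T\ell^{-2})$ for every $U$.

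Now let $U$ be Haar distributed, let the algorithm make at most $k\le(1-\eta)Mk_*$ solves, and apply Lemma 4.2. Here $P_0=0$, so $F=\Theta\Theta^{\mathsf T}=xPP^{\mathsf T}$. With probability $1-O(T\ell^{-2})$, the conclusion of Lemma 4.3 holds for every $N\in\mathcal D$. It suffices to show that on this event the output lies outside $\mathcal A_U$. Suppose that it lies inside.

Fix $e$ and $N$, and put $\varepsilon=\ell^{10}N^{-1/2}\le1$. With $\omega=\Theta^{\mathsf T}e$ we have

$$z_i(v_e)=\langle\omega(x_i),\gamma_i\rangle,\qquad|\omega|^2=e^{\mathsf T}Fe.$$

The latter is a rational function of degree at most $2k+1$. So the modes in $[N,d]$ with $|\omega|^2>1+\varepsilon$ form $O(\ell)$ intervals, and so do those with $|\omega|^2<1-\varepsilon$.

On an interval $I$ of the first kind, apply Lemma 4.3 to $\langle\omega,\gamma\rangle^2/|\omega|^2$. This gives

$$\sum_{i\in I}w_iz_i(v_e)^2\ge(1+\varepsilon)w(I)-C\ell^8N^{-1/2}.$$

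On an interval of the second kind, apply it to $\langle\omega,\gamma\rangle^2$. This gives

$$\sum_{i\in I}w_iz_i(v_e)^2\le(1-\varepsilon)w(I)+C\ell^8N^{-1/2}.$$

In either case (5.5) forces $w(I)\le C\ell^{-2}$. Over all $e$ and $N$, these exceptional modes have total weight $O(T/\ell)$.

For any other mode $i\ge N_0$, choose $N\in\mathcal D$ with $N\le i<2N$. By polarization, every entry of $I-F(x_i)$ has modulus at most $2\varepsilon$. Hence $G=\det(I-F)$ satisfies $|G(x_i)|\le(2M\varepsilon)^M$, and for large $d$

$$\log\frac1{|G(x_i)|}\ge M\big(\tfrac12\log i-11\sqrt T\big).$$

On the negative axis $G\ge1$, and by Lemma 2.2 it has at most $2k+M$ zeros. Apply Lemma 4.1 with $\lambda=MT$ and $N=N_0$. Since $\sum_{i=N_0}^dw_i\log i=\frac12sT^2+O(T)$, we obtain

$$\tfrac14MsT^2-O(T^{3/2})\le(2k+M)(\pi^2+o(1)).$$

Thus $k\ge(1-o(1))Mk_*$, a contradiction. $\square$

### 5.4 Rational Approximation and Query Bounds

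Two bodies of work lie close to these results. The first applies rational approximation to matrix square roots [9] and to Gaussian sampling [1]. The products $B$, and the integral of $\Gamma$, come from Newman's work on approximating $|x|$ [13]. The substitution $2B/(1+B^2)$ is classical in the study of Zolotarev's problems, and tapered node densities are discussed in [15]. Inequality (1.4) is a relative of Bode's integral in feedback theory [4]. Step sizes spread over many scales are familiar from alternating direction methods [14], and the robustness gained by randomizing Metropolis step sizes is studied in [7].

The second concerns lower bounds. The paper [5] shows that Gaussian sampling needs $\Omega(\sqrt\kappa\log d)$ matrix–vector products when $\kappa$ is at most a small power of $d$; see also [16]. Shifted solves are a much stronger operation. They include smoothed score queries to a Gaussian, since the score after adding noise of variance $\zeta$ is $-\mathcal L(I+\zeta\mathcal L)^{-1}b$. Such queries are studied in [12], where the lower bound counts bits in the replies.

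The closest result to Theorem 5.4 is Theorem 4.4 of [2]. It gives a Gaussian sampler based on Zolotarev approximation, together with a lower bound for schemes whose query times and scalar coefficients are fixed in advance. Theorem 5.4 allows arbitrary adaptive and nonlinear algorithms with exact replies. For power-law spectra it also identifies the leading constant, for non-Gaussian targets and for any fixed number of samples. We know of no earlier counterpart of Theorem 5.2, or of the optimality statement for exactly prior-preserving proposals in Theorem 5.1.

## 6. Conclusions

Under Assumptions 2.1 we have established the following.

- Exact preservation of the prior does not by itself give a mesh-independent spectral gap. Deterministic linear proposals with a fixed number of solves lose a power of $\kappa$, and the multi-shift proposals (3.5) lose the least.
- Over runs no longer than a small power of $d$, every black-box method pays order $\log\kappa$ solves per additional effective sample in the worst case. For bounded potentials, a random step size in an existing CN code attains this order.
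- From a cold start, the number of black-box solves per independent sample is asymptotic to $\log\kappa\log d/(8\pi^2)$.

The lower bounds are witnessed by high-frequency observables, and they do not assert that low modes mix slowly. They also do not apply to methods that use the internal structure of $\mathcal L$, such as a known eigenbasis, a sparse factorization or a multigrid hierarchy [10]. The best constant in Theorem 5.2, and the largest run length for which it holds, remain open.
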